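# A SHORT PROOF OF A CORRECTED CHARACTERIZATION OF ADAPTIVE APPROXIMATION ON BINARY SPACE PARTITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Dekel and Leviatan identifies the spaces of $n$-term piecewise polynomial approximation on a near-best binary space partition with interpolation spaces between $L_p$ and a geometric B-space. Its statement uses one partition per function, the same for all $n$. We show that in this form it holds for $d=1$ and is false for every $d\ge2$, however the partition is chosen, although one inclusion always holds. If the partition is instead chosen for each $n$, by nearly minimizing a truncated smoothness measure plus the error, then the characterization holds in all dimensions and for the whole original range of parameters. The proof consists of three elementary estimates and a recursion.

**Key words.** binary space partitions, geometric wavelets, nonlinear approximation, $K$-functional, Jackson and Bernstein estimates

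**AMS subject classifications.** 41A17, 41A25, 41A63

## 1. Introduction.

A binary space partition (BSP) of $[0,1]^d$ is produced by cutting the cube with a hyperplane and treating each of the two pieces in the same way. One approximates a function by a sum of $n$ polynomials, each restricted to a cell of the resulting tree. Since the cuts may be fitted to the function, it is natural to ask which functions admit a given rate of approximation.

Dekel and Leviatan [4] attach to each $f\in L_p([0,1]^d)$ a near-best partition $\mathcal P_\tau(f)$. They denote by $A^{\gamma,r}_{q,\tau}(L_p)$ the class of functions whose $n$-term error on this partition decays like $n^{-\gamma}$, in the $\ell_q$ sense. Their main result [4, Theorem 3.3] asserts that

$$A^{\gamma,r}_{q,\tau}(L_p)=(L_p,\mathcal{GB}^{\alpha,r}_\tau)_{\gamma/\alpha,q} \tag{1.1}$$

for $0<\gamma<\alpha$, $0<q\le\infty$, $0<p<\infty$, and $1/\tau=\alpha+1/p$. The definitions are recalled in section 2.

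We do not prove (1.1) as printed for $d\ge2$, because it is false there. The argument in [4] bounds the error of $f$ by the $K$-functional, by applying the Jackson estimate to a competitor $g$. This yields an approximant on the partition of $g$, which changes with $n$ and need not be related to $\mathcal P_\tau(f)$. We prove the following, for all the parameters above.

1. The identity (1.1) holds in every dimension if the partition used for $n$ terms is near-best *for $n$ terms*, in the sense of Definition 2.2.
2. With one partition per function, chosen in any way, the inclusion $\subseteq$ holds in every dimension, and equality holds for $d=1$.
3. For $d\ge2$, the right-hand side contains a function that is not approximated at the rate $n^{-\gamma}$ on any one partition. Thus no choice of $\mathcal P_\tau(f)$ makes (1.1) true.

The route taken in [4] requires polynomials that are near-best in several norms at once, and an equivalence between wavelet energy and smoothness. It also takes over the Jackson and Bernstein arguments of [3, 11] and the general interpolation machinery. We dispense with the first two ingredients and the machinery, and prove both estimates directly. The main observation is that the smoothness of an $n$-term sum is carried by its $n$ largest local errors. The inverse theorem then follows by absorbing a small term. We quote only John's theorem and Whitney's inequality, and the latter serves only to match our notation with that of [4].

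The theory for a fixed partition is due to Petrushev [13] for dyadic boxes and to Karaivanov and Petrushev [11] for triangulations; see also [3], and [8] for general binary filtrations. Several of our devices are borrowed. Lemma 3.2 uses a familiar estimate from greedy approximation [14]. The Jackson estimate combines thresholding, as in [6, 11], with Hedberg's pointwise splitting [9]. The use of branching cells is related to the rings of [2]. Realizing a $K$-functional by an $n$-term approximant appears in [1], a Bernstein inequality that compares two functions in [12], and absorption in the theory of strong converse inequalities [7]. We know of no earlier correction of (1.1).

Section 2 fixes the setting. Section 3 contains the positive results, and section 4 the counterexample.

## 2. BSP partitions and near-best partitions.

Throughout, $d,r\ge1$, $0<p<\infty$, $\alpha>0$, $1/\tau=\alpha+1/p$, and $3/4<\rho<1$. Note that $\alpha\tau+\tau/p=1$. Constants $C$ depend only on these parameters and, where they occur, on $\gamma$, $q$, and the constant $M$ below. Sets of measure zero are ignored.

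A *partition* $\mathcal P\in\mathrm{BSP}(\rho)$ is an infinite binary tree of convex polytopes, called *cells*, with root $\Omega_0:=[0,1]^d$. Each cell is cut by a hyperplane into two children, each having at most $\rho$ times its volume. All partitions below are of this kind. If $\widehat\Omega$ denotes the parent of $\Omega$, then

$$(1-\rho)|\widehat\Omega|\le|\Omega|\le\rho|\widehat\Omega|. \tag{2.1}$$

Hence, along any chain of nested cells and for $\beta,v>0$,

$$\sum_{|\Omega|\le v}|\Omega|^{\beta}\le C_\beta v^{\beta},\qquad \sum_{|\Omega|\ge v}|\Omega|^{-\beta}\le C_\beta v^{-\beta}. \tag{2.2}$$

Let $\Pi_{r-1}$ be the space of polynomials of total degree less than $r$. The next fact is standard.

**Lemma 2.1.** *For every cell $\Omega\ne\Omega_0$ and $P\in\Pi_{r-1}$,*
$$\|P\|_{L_\infty(\widehat\Omega)}\le C|\Omega|^{-1/\tau}\|P\|_{L_\tau(\Omega)}.$$

*Proof.* The claim is affine invariant. By John's theorem [10], every convex body has an affine image lying between the balls $B(0,1)$ and $B(0,d)$, so we may assume that $\Omega$ does. Then $|\widehat\Omega|\le C$ by (2.1). For $x\in\widehat\Omega$, the convex hull of $x$ and $B(0,1)$ lies in $\widehat\Omega$ and has volume at least $c(d)|x|$. Thus $\widehat\Omega\subset B(0,C)$, and the claim follows from the equivalence of quasi-norms on $\Pi_{r-1}$. ∎

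Let $\Sigma_n(\mathcal P)$ be the set of sums $\sum_{\Omega\in\Lambda}\mathbf 1_\Omega P_\Omega$ with $\Lambda\subset\mathcal P$, $\#\Lambda\le n$, and $P_\Omega\in\Pi_{r-1}$. For $f\in L_p:=L_p(\Omega_0)$, put

$$\sigma_n(f,\mathcal P):=\inf_{S\in\Sigma_n(\mathcal P)}\|f-S\|_p,\qquad E(f,\Omega):=\min_{P\in\Pi_{r-1}}\|f-P\|_{L_\tau(\Omega)},$$

and $e_\Omega(f):=|\Omega|^{-\alpha}E(f,\Omega)$. The smoothness of $f$ on $\mathcal P$ and its truncation to $n$ terms are

$$|f|_{\mathcal P}:=\Big(\sum_{\Omega\in\mathcal P}e_\Omega(f)^\tau\Big)^{1/\tau},\qquad |f|_{\mathcal P,n}:=\sup_{\Lambda\subset\mathcal P,\ \#\Lambda\le n}\Big(\sum_{\Omega\in\Lambda}e_\Omega(f)^\tau\Big)^{1/\tau}.$$

Both satisfy a quasi-triangle inequality, since $e_\Omega$ does.

In [4], the modulus of smoothness $\omega_r(f,\Omega)_\tau:=\sup_h\|\Delta_h^rf\|_{L_\tau(\Omega)}$, with differences taken inside $\Omega$, appears in place of $E(f,\Omega)$. Whitney's inequality [3] states that $E(f,\Omega)\le C(d,r,\tau)\,\omega_r(f,\Omega)_\tau$ for every bounded convex domain $\Omega$ and $f\in L_\tau(\Omega)$. The reverse bound is immediate. So, up to constants, the smoothness measure of $\mathcal{GB}^{\alpha,r}_\tau$ is $\inf_{\mathcal P}|f|_{\mathcal P}$, and the $K$-functional of [4] is

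$$K(f,t):=\inf_{\mathcal P}K_{\mathcal P}(f,t),\qquad K_{\mathcal P}(f,t):=\inf_{g\in L_p}\{\|f-g\|_p+t|g|_{\mathcal P}\}.$$

The space $(L_p,\mathcal{GB}^{\alpha,r}_\tau)_{\gamma/\alpha,q}$ consists of the $f\in L_p$ with $\{2^{m\gamma/\alpha}K(f,2^{-m})\}_{m\ge0}\in\ell_q$. Since $K$ is monotone in $t$, we may equally use the sequence $\{2^{m\gamma}K(f,2^{-m\alpha})\}_{m\ge0}$, with an equivalent $\ell_q$ quasi-norm.

The space $A^{\gamma,r}_{q,\tau}(L_p)$ consists of the $f\in L_p$ with $\{2^{m\gamma}\sigma_{2^m}(f,\mathcal P_\tau(f))\}_{m\ge0}\in\ell_q$. In [4], $\mathcal P_\tau(f)$ nearly minimizes a wavelet energy, which serves there as an equivalent of $|f|_{\mathcal P}$. Our statements about this space hold for *any* rule $f\mapsto\mathcal P_\tau(f)$, so we need neither that energy nor the equivalence.

If $f\notin\mathcal{GB}^{\alpha,r}_\tau$, then $|f|_{\mathcal P}=\infty$ for all $\mathcal P$, and minimizing it selects nothing. We therefore truncate.

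**Definition 2.2.** *Let*
$$T_n(f,\mathcal P):=\sigma_n(f,\mathcal P)+n^{-\alpha}|f|_{\mathcal P,n},$$
*and fix $M>1$. A partition $\mathcal P_n$ is* near-best for $f$ and $n$ terms *if $T_n(f,\mathcal P_n)\le M\inf_{\mathcal P}T_n(f,\mathcal P)$.*

Such partitions exist for every $f\in L_p$. Indeed, $T_n$ is finite by Lemma 3.2 below, and $T_n\ge n^{-\alpha}E(f,\Omega_0)$. So the infimum is positive unless $f\in\Pi_{r-1}$, in which case $T_n=0$ for every partition.

## 3. Characterization of the approximation spaces.

Our main result is the following.

**Theorem 3.1.** *Let $0<\gamma<\alpha$, $0<q\le\infty$, $0<p<\infty$, and $1/\tau=\alpha+1/p$.*

(a) *Let $f\in L_p$, and for each $n$ let $\mathcal P_n$ be any partition that is near-best for $f$ and $n$ terms. Then*

$$\|f\|_p+\big\|\{2^{m\gamma}\sigma_{2^m}(f,\mathcal P_{2^m})\}\big\|_{\ell_q}\approx\|f\|_p+\big\|\{2^{m\gamma}K(f,2^{-m\alpha})\}\big\|_{\ell_q}. \tag{3.1}$$

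*Thus the approximation space defined by these partitions is $(L_p,\mathcal{GB}^{\alpha,r}_\tau)_{\gamma/\alpha,q}$.*

(b) *For every partition $\mathcal P$ and $f\in L_p$, (3.1) holds with $\mathcal P$ in place of $\mathcal P_{2^m}$ and $K_{\mathcal P}$ in place of $K$. Consequently the inclusion $\subseteq$ in (1.1) holds for any choice of $\mathcal P_\tau(f)$.*

(c) *If $d=1$, then (1.1) holds for any choice of $\mathcal P_\tau(f)$.*

We first establish three estimates on an arbitrary partition $\mathcal P$.

**Lemma 3.2.** *For $f\in L_p$ we have $|f|_{\mathcal P,n}\le Cn^\alpha\|f\|_p$. Hence, for $f,g\in L_p$,*

$$|f|_{\mathcal P,n}\le C\big(n^\alpha\|f-g\|_p+|g|_{\mathcal P,n}\big). \tag{3.2}$$

*Proof.* Let $\#\Lambda\le n$ and $W:=\sum_{\Omega\in\Lambda}|\Omega|^{-\alpha\tau}\mathbf 1_\Omega$. By (2.2), at each point $W$ is at most $C$ times its largest term. Hence $W^{1/(\alpha\tau)}\le C\sum_{\Omega\in\Lambda}|\Omega|^{-1}\mathbf 1_\Omega$, and the last sum has integral at most $n$. By Hölder's inequality,

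$$\sum_{\Omega\in\Lambda}e_\Omega(f)^\tau\le\int|f|^\tau W\le\|f\|_p^\tau\,(Cn)^{\alpha\tau}.\qquad∎$$

**Theorem 3.3** (Jackson estimate). *If $g\in L_p$, then $\sigma_n(g,\mathcal P)\le Cn^{-\alpha}|g|_{\mathcal P}$.*

*Proof.* Assume $|g|_{\mathcal P}<\infty$, and let $Q_\Omega$ be a polynomial attaining $E(g,\Omega)$. As in [4], form the geometric wavelets $\psi_{\Omega_0}:=Q_{\Omega_0}$ and $\psi_\Omega:=\mathbf 1_\Omega(Q_\Omega-Q_{\widehat\Omega})$. For $\Omega\ne\Omega_0$ put $a_\Omega:=|\Omega|^{1/p}\|\psi_\Omega\|_\infty$. Since $\|\psi_\Omega\|_\tau\le CE(g,\widehat\Omega)$, Lemma 2.1 and (2.1) give $a_\Omega\le Ce_{\widehat\Omega}(g)$. Therefore

$$a:=\Big(\sum_{\Omega\ne\Omega_0} a_\Omega^\tau\Big)^{1/\tau}\le C|g|_{\mathcal P}. \tag{3.3}$$

The sum $g_m$ of all wavelets up to level $m$ equals $Q_\Omega$ on each cell $\Omega$ of level $m$. Thus $\|g-g_m\|_\tau^\tau\le\sum_{\text{level }m}e_\Omega(g)^\tau\to0$, and a subsequence of $g_m$ tends to $g$ a.e. It follows that, for every finite set of cells $\Lambda\ni\Omega_0$,

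$$\Big|g-\sum_{\Omega\in\Lambda}\psi_\Omega\Big|\le\sum_{\Omega\notin\Lambda}a_\Omega|\Omega|^{-1/p}\mathbf 1_\Omega\quad\text{a.e.} \tag{3.4}$$

Put $\varepsilon:=an^{-1/\tau}$. Fewer than $n$ of the $a_\Omega$ exceed $\varepsilon$. Let $\Lambda$ consist of the corresponding cells and the root, so that $G:=\sum_{\Omega\in\Lambda}\psi_\Omega\in\Sigma_n(\mathcal P)$. Define

$$H:=\sum_{\Omega\ne\Omega_0}a_\Omega^\tau|\Omega|^{-1}\mathbf 1_\Omega,\qquad\text{so that}\qquad\int H=a^\tau.$$

At a point $x\in\Omega$, the term of (3.4) indexed by $\Omega$ is at most $\varepsilon|\Omega|^{-1/p}$, and also at most $H(x)^{1/\tau}|\Omega|^\alpha$. If $H(x)=0$, all terms vanish. If $0<H(x)<\infty$, put $v:=\varepsilon^\tau/H(x)$, and use the first bound for $|\Omega|\ge v$ and the second for $|\Omega|<v$. By (2.2),

$$|g(x)-G(x)|\le C\big(\varepsilon v^{-1/p}+H(x)^{1/\tau}v^\alpha\big)=2C\varepsilon^{\alpha\tau}H(x)^{1/p}.$$

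Integrating, we get $\|g-G\|_p\le C\varepsilon^{\alpha\tau}a^{\tau/p}=Cn^{-\alpha}a$. Now use (3.3). ∎

**Theorem 3.4** (Bernstein estimate). *If $S\in\Sigma_n(\mathcal P)$, then*
$$|S|_{\mathcal P}\le C|S|_{\mathcal P,n}.$$
*In particular, by Lemma 3.2, $|S|_{\mathcal P}\le Cn^\alpha\|S\|_p$.*

*Proof.* Write $S=\sum_{\Omega\in\Lambda}\mathbf 1_\Omega P_\Omega$ with $\#\Lambda\le n$. Let $\Gamma$ consist of $\Lambda$ and of the cells both of whose children contain a member of $\Lambda$. The paths from the root to $\Lambda$ form a tree with at most $n$ leaves, and hence with fewer than $n$ branching nodes. So $\#\Gamma\le2n$.

If a cell contains no member of $\Lambda$, then $S$ is a polynomial on it and the local error vanishes. Consider any other cell $\Omega\notin\Gamma$. Exactly one of its children contains members of $\Lambda$. Pass to that child, and continue until a cell $J\in\Gamma$ is first reached. All members of $\Lambda$ inside $\Omega$ lie in $J$. Hence $S$ equals a single polynomial $P$ on $\Omega\setminus J$, and this set includes the sibling $J'$ of $J$.

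Let $Q$ attain $E(S,\widehat J)$. By Lemma 2.1 and (2.1),

$$\|P-Q\|_{L_\tau(J)}\le C\|P-Q\|_{L_\tau(J')}=C\|S-Q\|_{L_\tau(J')}\le CE(S,\widehat J).$$

Therefore

$$E(S,\Omega)\le\|S-P\|_{L_\tau(J)}\le C\big(\|S-Q\|_{L_\tau(J)}+\|Q-P\|_{L_\tau(J)}\big)\le CE(S,\widehat J).$$

The cells $\Omega$ that lead to a given $J$ all contain $\widehat J$, so they form a chain. Summing over them with (2.2), we obtain

$$|S|_{\mathcal P}^\tau\le\sum_{J\in\Gamma}e_J(S)^\tau+C\sum_{J\in\Gamma\setminus\{\Omega_0\}}e_{\widehat J}(S)^\tau.$$

The right-hand side involves at most $4n$ cells, each at most three times. It is therefore at most $C|S|_{\mathcal P,n}^\tau$. ∎

*Proof of Theorem 3.1*(a), (b). For any $g\in L_p$, Theorem 3.3 and (3.2) give $T_n(f,\mathcal P)\le C(\|f-g\|_p+n^{-\alpha}|g|_{\mathcal P})$. Hence

$$T_n(f,\mathcal P)\le CK_{\mathcal P}(f,n^{-\alpha}). \tag{3.5}$$

For any $S\in\Sigma_n(\mathcal P)$, Theorem 3.4 and (3.2) give $|S|_{\mathcal P}\le C(n^\alpha\|f-S\|_p+|f|_{\mathcal P,n})$. Using $S$ as a competitor in $K_{\mathcal P}$ and taking the infimum over $S$, we get

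$$K_{\mathcal P}(f,\delta n^{-\alpha})\le C\big(\sigma_n(f,\mathcal P)+\delta\,T_n(f,\mathcal P)\big),\qquad0<\delta\le1. \tag{3.6}$$

By (3.5) and Definition 2.2, $T_n(f,\mathcal P_n)\le CK(f,n^{-\alpha})$. Set

$$X_m:=2^{m\gamma}K(f,2^{-m\alpha}),\qquad Y_m:=2^{m\gamma}\sigma_{2^m}(f,\mathcal P_{2^m}).$$

Then $Y_m\le CX_m$, which is one half of (3.1).

For the other half, apply (3.6) with $n=2^m$, $\mathcal P=\mathcal P_n$, and $\delta=2^{-k\alpha}$. Since $K\le K_{\mathcal P}$,

$$X_{m+k}\le C_0\,2^{k\gamma}Y_m+C_0\,2^{-k(\alpha-\gamma)}X_m,$$

where $C_0$ does not depend on $k$. Let $\mu:=\min(q,1)$. As $\gamma<\alpha$, we can fix $k$ with $(C_02^{-k(\alpha-\gamma)})^\mu\le1/2$. Since $X_m\le2^{m\gamma}\|f\|_p$, the numbers $Z_N:=\|\{X_m\}_{m\le N}\|_{\ell_q}$ are finite, and the terms with $m<k$ are at most $C\|f\|_p$. Thus

$$Z_N^\mu\le C\big(\|f\|_p^\mu+\|\{Y_m\}\|_{\ell_q}^\mu\big)+\tfrac12Z_N^\mu.$$

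Subtracting the last term and letting $N\to\infty$ proves (a).

For (b), run the same argument with $\mathcal P_n=\mathcal P$ and with $K_{\mathcal P}$ in place of $K$. The inclusion follows from $K\le K_{\mathcal P}$. ∎

For part (c) we show that on an interval all partitions are comparable.

*Proof of Theorem 3.1*(c). It suffices to prove that $|g|_{\mathcal P}\le C|g|_{\mathcal P'}$ for any two partitions of $[0,1]$. Then $K_{\mathcal P}\approx K$, and (b) applies.

Assume $|g|_{\mathcal P'}<\infty$, and let $a_I$, $I\in\mathcal P'$, be the numbers from the proof of Theorem 3.3. For $I\in\mathcal P'$ and $J\in\mathcal P$ put $w:=\max(|I|/|J|,|J|/|I|)$, and let $\eta:=\frac12\min(\alpha\tau,\tau/p)$. By (2.2), any negative power of $w$ has a bounded sum when one of the two intervals is fixed and the other runs through a chain.

Fix $J$ and use (3.4) with $\Lambda=\{I:I\supseteq J\}$. The sum over $\Lambda$ is a polynomial on $J$. The terms $b_I:=a_I|I|^{-1/p}\mathbf 1_I(x)$ on the right satisfy

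$$\Big(\sum b_I\Big)^\tau\le\sup\big(b_I^\tau w^\eta\big)\Big(\sum_{I\ni x}w^{-\eta/\tau}\Big)^\tau\le C\sum b_I^\tau w^\eta.$$

Integrating over $J$ gives

$$e_J(g)^\tau\le C\sum_{I\not\supseteq J}a_I^\tau w^\eta\,\frac{|I\cap J|}{|I|^{\tau/p}|J|^{\alpha\tau}}.$$

The fraction is at most $w^{-2\eta}$, and it vanishes unless an endpoint of $I$ is interior to $J$. For a given $I$, such intervals $J$ form at most two chains. Summing over $J$ and using (3.3), we obtain $|g|_{\mathcal P}^\tau\le C\sum_I a_I^\tau\le C|g|_{\mathcal P'}^\tau$. ∎

## 4. A counterexample and discussion.

We now show that for $d\ge2$ the partition has to depend on $n$.

**Theorem 4.1.** *Let $d\ge2$ and $0<\gamma<\alpha$. There is a function $f$ with values in $\{0,1,-1\}$ that belongs to $(L_p,\mathcal{GB}^{\alpha,r}_\tau)_{\gamma/\alpha,q}$ for every $0<q\le\infty$, and satisfies*
$$\sup_n n^\gamma\sigma_n(f,\mathcal P)=\infty\qquad\text{for every }\mathcal P\in\mathrm{BSP}(\rho).$$
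*Hence (1.1) fails for every choice of $\mathcal P_\tau(f)$.*

The function consists of horizontal stripes, interrupted by thin columns of much finer vertical stripes. Resolving the former efficiently requires long horizontal cells, and these chop the latter into too many pieces. The *$x_\nu$-width* of a set means the length of its projection on the $x_\nu$-axis.

**Lemma 4.2.** *Let $s(x)=(-1)^{\lfloor x_\nu/h\rfloor}$, and let $D$ be a compact convex set of $x_\nu$-width at least $2rh$. Then $|D|\le2^d(r+1)\int_D|s-P|^p$ for every $P\in\Pi_{r-1}$.*

*Proof.* Choose $y,y+2r\xi\in D$ with $\xi_\nu=h$, and let $D':=(y+D)/2$. By convexity, $D'+k\xi\subset D$ for $0\le k\le r$. Since $|\Delta^r_\xi(s-P)|=2^r$, for each $x\in D'$ one of the numbers $|(s-P)(x+k\xi)|$ is at least $1$. Integrate the sum of their $p$th powers over $D'$, which has volume $2^{-d}|D|$. ∎

*Proof of Theorem 4.1.* **Construction.** Let $n_0=u_0=1$. For $j\ge1$ choose a power of four $n_j$, and let $u_j$ be the power of two with

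$$u_j\le(2^{-j}n_j^{-\gamma})^p<2u_j.$$

Since $\log(1/u_j)=O(j+\log n_j)$ and $\gamma<\alpha$, we can take each $n_j$ so large that

$$n_j\ge2^jn_{j-1},\quad u_j\le2^{-j}u_{j-1},\quad n_j^\gamma\ge16^j,\quad\big(jn_{j-1}^2\log_2(1/u_j)\big)^\alpha\le2^{-j}n_j^{\alpha-\gamma}. \tag{4.1}$$

For odd $j$, define

$$U_j:=\{x\in\Omega_0:u_j\le x_2<2u_j\},\qquad h_j:=\frac{u_j}{n_j},\qquad s_j(x):=(-1)^{\lfloor x_2/h_j\rfloor}.$$

These slabs are disjoint. For even $j$, put $\theta_j:=u_j/u_{j-1}$ and define

$$U_j:=\{x\in U_{j-1}:\operatorname{frac}(n_{j-1}x_1)<\theta_j\},\qquad h_j:=\frac{\theta_j}{n_j},\qquad s_j(x):=(-1)^{\lfloor x_1/h_j\rfloor},$$

where frac is the fractional part. This set is a union of $n_{j-1}$ equally spaced boxes. In both cases $|U_j|=u_j$, and $U_j$ consists of $n_j$ stripes on which $s_j$ is constant.

Let $f_0:=0$, and let $f_j$ equal $s_j$ on $U_j$ and $f_{j-1}$ elsewhere. Each point lies in at most two of the sets $U_j$, so $f:=\lim f_j$ exists. Moreover,

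$$\|f-f_j\|_p\le Cu_{j+1}^{1/p}\le C2^{-j}n_{j+1}^{-\gamma}. \tag{4.2}$$

**The function lies in the interpolation space.** Fix $j$. We build a partition $\mathcal Q_j$ in which every cut halves a box. Repeatedly halving the bottom box in $x_2$ makes each slab $U_i$, $i\le j$ odd, a cell. If $j$ is odd, cut $U_j$ into its stripes. For each odd $i<j$, proceed as follows.

1. Cut $U_i$ in $x_1$ into $n_i$ equal columns.
2. In each column, repeatedly halve the left part in $x_1$ until the box of $U_{i+1}$ is reached. This leaves $\log_2(u_i/u_{i+1})$ other boxes.
3. Cut the box of $U_{i+1}$ into its stripes, and cut each other box in $x_2$ into $n_i$ stripes.

Complete the tree by arbitrary halving. On this partition, $f_j\mathbf 1_{U_j}$ is an $n_j$-term sum of norm $u_j^{1/p}$. The rest of $f_j$ has norm at most $1$ and at most $Cjn_{j-1}^2\log_2(1/u_j)$ terms. Applying Theorem 3.4 to the two parts and using (4.1), we get

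$$|f_j|_{\mathcal Q_j}\le C2^{-j}n_j^{\alpha-\gamma}.$$

With (4.2), this gives for $n_j\le2^m<n_{j+1}$

$$2^{m\gamma}K(f,2^{-m\alpha})\le C2^{-j}\Big[\Big(\frac{2^m}{n_{j+1}}\Big)^\gamma+\Big(\frac{n_j}{2^m}\Big)^{\alpha-\gamma}\Big].$$

The $\ell_q$ quasi-norm over this block of indices is at most $C2^{-j}$. Hence the whole sequence lies in $\ell_q$.

**No single partition attains the rate.** Suppose that $\sigma_n(f,\mathcal P)=O(n^{-\gamma})$ for some $\mathcal P$. Let $j\to\infty$ through odd values, write $L:=n_j$, and let $i\in\{j,j+1\}$. By (4.1),

$$\sigma_{L^{1/2}n_i}(f,\mathcal P)=O(4^{-j}n_i^{-\gamma})=o(u_i^{1/p}).$$

We have $f=s_{j+1}$ on $U_{j+1}$ and $f=s_j$ on $U_j\setminus U_{j+1}$, while $u_{j+1}=o(u_j)$. So there are $S_i\in\Sigma_{L^{1/2}n_i}(\mathcal P)$ with

$$\int_{U_i}|s_i-S_i|^p=o(u_i). \tag{4.3}$$

Put $v_i:=u_i/(L^{3/4}n_i)$, and let $\mathcal C_i$ be the set of maximal cells of volume at most $v_i$. These cells tile the cube, and each has volume greater than $(1-\rho)v_i$. Since $v_{j+1}\le v_j$, the tiling $\mathcal C_{j+1}$ refines $\mathcal C_j$.

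Let $\nu=2$ if $i=j$, and $\nu=1$ if $i=j+1$. For $x\in U_i$, let $\Omega\in\mathcal C_i$ be the cell containing $x$, and let $V$ be the closed box of $U_i$ containing $x$ (the whole slab if $i=j$). Call $x$ *$i$-good* if $\Omega\cap V$ has $x_\nu$-width less than $2rh_i$, and $x$ is farther than $2rh_i$ from both faces of $V$ perpendicular to the $x_\nu$-axis. The remaining points of $U_i$ have measure $o(u_i)$, for the following reasons.

- The members of $\mathcal C_i$ that contain a cell used in $S_i$ have total volume at most $L^{1/2}n_iv_i=L^{-1/4}u_i$.
- On every other member, $S_i$ is a polynomial. By Lemma 4.2 and (4.3), the corresponding sets $\Omega\cap V$ of width at least $2rh_i$ have total volume $o(u_i)$.
- The points near the two faces occupy at most the proportion $4r/n_j$ of $U_j$, and at most the proportion $4rn_j/n_{j+1}$ of $U_{j+1}$.

By convexity, the cell of an $i$-good point cannot leave $V$ through either of these two faces.

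Let $F$ be the union of the cells of $\mathcal C_j$ that contain a $j$-good point. These cells lie in $U_j$ and have $x_2$-width less than $2rh_j=2ru_j/L$. Their number is at most $u_j/((1-\rho)v_j)\le CL^{7/4}$, and $|F|=(1-o(1))u_j$.

A segment of length $\ell$ in $U_j$, parallel to the $x_1$-axis, meets $U_{j+1}$ in length at least $\theta_{j+1}(\ell-1/L)$. The projection of each of our cells along that axis has measure at most $2ru_j/L$. By Fubini's theorem,

$$|F\cap U_{j+1}|\ge\theta_{j+1}\Big(|F|-CL^{7/4}\,\frac{u_j}{L^2}\Big)=(1-o(1))\,u_{j+1}.$$

For large $j$, the set $F$ therefore contains a set of $(j+1)$-good points of positive measure. The cell $\Omega\in\mathcal C_{j+1}$ of such a point lies in one of the cells forming $F$. Thus $\Omega\subset U_j$, and its $x_2$-width is less than $2rh_j$. It cannot leave its box $V$ in the $x_1$ direction either, so $\Omega\subset V$ and its $x_1$-width is less than $2rh_{j+1}$. All other widths are at most $1$. Hence

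$$(1-\rho)v_{j+1}<|\Omega|\le4r^2h_jh_{j+1}=4r^2L^{-1/4}v_{j+1},$$

which is impossible for large $L$. ∎

We close with a comment on Definition 2.2. Inequalities (3.5) and (3.6), with $\delta=1$, give the formula

$$K(f,n^{-\alpha})\approx\inf_{\mathcal P}\big\{\sigma_n(f,\mathcal P)+n^{-\alpha}|f|_{\mathcal P,n}\big\}.$$

They also show that if $g$ nearly attains $K(f,n^{-\alpha})$ and $\mathcal P$ nearly minimizes $|g|_{\mathcal P}$, then $\mathcal P$ is near-best for $f$ and $n$ terms, with a suitable $M$. Theorem 3.1(a) therefore covers the partitions on which the Jackson argument of [4] actually produces its approximants. Theorem 4.1 shows that, for $d\ge2$, they cannot in general be replaced by a single partition.
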